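\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\DeclareMathOperator{\RR}{R}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Selecting Optimal Plans for Monge's Problem\\ using Rényi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
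\maketitle

\begin{abstract}
Optimal transport in $\R^d$ with the Euclidean distance as cost has many solutions. We determine which of them is the limit of the $\alpha$-Rényi regularized plans, $\alpha\in(0,1)$, when the regularization parameter $\eps$ tends to zero. The marginals have bounded measurable densities and compact supports separated by a hyperplane. If $\alpha>\frac{d-3}{d-1}$, which is no restriction in dimensions two and three, then the plans converge. On each transport ray the limit solves a Rényi problem of a different order $\alpha_*$, given by $\frac1{1-\alpha_*}=\frac1{1-\alpha}-\frac{d-1}2$, whose reference measure records how the neighboring rays spread. For $\alpha<\frac{d-1}{d+1}$ the order $\alpha_*$ is negative, and the selection cannot be detected by expanding the objective to order $\eps$: every optimal plan is a limit of $o(\eps)$-minimizers. The threshold for selection is sharp, since for $\alpha<\frac{d-3}{d-1}$ every optimal plan is a limit of exact minimizers. The proof compares the regularized plan with small shears of itself.
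\end{abstract}

\section{Introduction}

Optimal transport (OT) with the cost $c(x,y)=|x-y|$ is the problem posed by Monge, and it is degenerate. Mass moves along a family of segments, the transport rays, and can be rearranged within each ray without changing the cost \cite{CFM02,EG99}. Hence a regularization, such as the Kullback--Leibler (KL) regularization popularized by Cuturi \cite{C13}, has to choose among many optimal plans when its parameter $\eps$ tends to zero. For the KL divergence this choice is understood. It was found by Di Marino and Louet \cite{DL18} on the line, and by Aryan and Ghosal \cite{AG25} and Nutz and Zhong \cite{NZ26} in higher dimensions. On each ray, the limit again minimizes a relative entropy.

Bresch and Stein \cite{BS24} proposed the Rényi regularized problem
\begin{equation}\label{eq:primal}
\OT_{\eps,\alpha}(\mu,\nu)\coloneqq\min_{\pi\in\Pi(\mu,\nu)}\ \langle c,\pi\rangle+\eps\RR_\alpha(\pi\mid\mu\otimes\nu),\qquad\alpha\in(0,1),
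\end{equation}
and studied its dual and its limits for metric costs. They describe the limit for $\eps\to0$ as the optimal plan of least Rényi divergence \cite[Sec.~2.4]{BS24}. This identifies a plan when some optimal plan has finite divergence, as for finitely supported marginals. For marginals with densities in dimension $d\ge2$, however, every optimal plan is singular with respect to $\mu\otimes\nu$. All these divergences are then infinite, and neither the existence nor the form of the limit was known.

Beyond the KL divergence, the small-$\eps$ shape of regularized plans has been described for the quadratic cost and superlinear penalties. Cardoso-Perelló et al.\ \cite{CGN26} obtain sharp asymptotics of the value for power penalties, and González-Sanz and Nutz \cite{GN26} and Yang \cite{Y26} identify the rescaled conditional laws. For that cost the optimal plan is unique, so nothing has to be selected. Moreover, the penalty in \eqref{eq:primal} is not superlinear, and such penalties allow minimizers with a singular part, as observed by Terjék and González-Sánchez \cite{TS22}.

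In this paper, we solve the selection problem for \eqref{eq:primal} when the marginals have bounded densities and compact supports separated by a hyperplane. The answer is governed by the number
\begin{equation}\label{eq:sigma}
\sigma\coloneqq\frac1{1-\alpha}-\frac{d-1}2 .
\end{equation}
If $\sigma>0$, then the minimizers converge. On a ray with conditional marginals $\mu_R,\nu_R$, the limit is
\begin{equation}\label{eq:introlimit}
\big(a(x)+b(y)\big)^{-\sigma}\ \sqrt{\frac{|x-y|^{d-1}}{J(x)J(y)}}\ \ \mu_R\otimes\nu_R ,
\end{equation}
where $J$ is the cross-sectional area of an infinitesimal tube of rays, and $a,b$ are determined by the marginal constraints. This is the optimality condition of a Rényi problem of order $\alpha_*\coloneqq1-1/\sigma$. Thus, unlike for the KL divergence, the order changes in the limit. Also, $J$ cannot be absorbed into the potentials, so the limit on a ray is not determined by $\mu_R$ and $\nu_R$ alone. If $\sigma<0$, then there is no selection: every optimal plan is a limit of minimizers. The single remaining order, $\sigma=0$, occurs only for $d\ge4$ and is not treated here.

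A natural approach to selection is to expand the objective in $\eps$ and to minimize the term of order $\eps$. We show that this cannot work for $0<\sigma<1$, that is, for negative $\alpha_*$, because then every optimal plan is a limit of $o(\eps)$-minimizers. This range contains all small orders $\alpha$ in dimensions two and three, which are the orders favored by the experiments in \cite{BS24}. We therefore work with the optimality conditions. We compare the plan with small shears of itself, in the spirit of the difference quotient method for elliptic equations. The comparison upgrades the weak convergence of the second differences of the dual potentials to convergence in measure. For the Monge--Ampère equation, an upgrade of this kind was obtained by other means by De Philippis and Figalli \cite{DF13}.

\textbf{Outline of the Paper}\quad
Section~\ref{sec:setting} contains the dual formulation, the geometry of the transport rays, and an estimate for second differences. Our main result, Theorem~\ref{thm:main}, is stated and proved in Section~\ref{sec:selection}. In Section~\ref{sec:loss} we prove a stability property of Monge's problem and deduce the two negative results, Theorem~\ref{thm:loss}. Section~\ref{sec:conclusion} lists open questions. The proof of the dual formulation is given in the appendix.

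\textbf{Notation}\quad
We write $\Pi(\mu,\nu)$ for the set of couplings, $\langle c,\pi\rangle\coloneqq\int c\diff\pi$, $(\varphi\oplus\psi)(x,y)\coloneqq\varphi(x)+\psi(y)$, $a\wedge b\coloneqq\min\{a,b\}$, and $Q[w]\coloneqq w^{\mathrm T}Qw$. An \emph{optimal plan} solves the unregularized problem, and a \emph{minimizer} solves \eqref{eq:primal}. Weak convergence is denoted by $\rightharpoonup$. Absolutely continuous measures are identified with their Lebesgue densities. The constant $C$ may change from line to line and never depends on $\eps$ or $n$. Given a sequence of plans $\pi_n$, we regard functions of $(x,y)$ as random variables. We write $\oP(1)$ for a sequence that tends to zero in $\pi_n$-measure and $\OP(1)$ for a sequence whose laws are asymptotically tight.

\section{Rényi regularized optimal transport for the distance cost}\label{sec:setting}

Throughout, $d=k+1\ge2$, $c(x,y)=|x-y|$, and $\mu,\nu$ are probability measures on $\R^d$ with bounded Borel densities $f,g$. \emph{We assume that their supports are compact and strictly separated by a hyperplane.} We choose coordinates $\R^d=\R\times\R^k$ and $L>1$ such that the supports lie in the interiors of
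\[
X\coloneqq[-L,-1/L]\times\overline B_L\qquad\text{and}\qquad Y\coloneqq[1/L,L]\times\overline B_L,
\]
respectively, and we let $f,g$ vanish off the supports. The gradient in the last $k$ variables is denoted by $\nabla'$.

A pair $(x,y)\in X\times Y$ is described by the heights $t<0<u$ of its two points, the point $z\in\overline B_L$ where the segment $[x,y]$ crosses $\{0\}\times\R^k$, and the slope $v\in\R^k$ of this segment. With $h(v)\coloneqq\sqrt{1+|v|^2}$, these \emph{line coordinates} satisfy
\begin{equation}\label{eq:line}
x=(t,z+tv),\quad y=(u,z+uv),\quad c=(u-t)h(v),\quad \mathrm dx\diff y=(u-t)^k\diff t\diff u\diff z\diff v .
\end{equation}
We use both sets of coordinates interchangeably and identify $z$ with $(0,z)$.

We set $\rho\coloneqq\mu\otimes\nu$, $s\coloneqq\frac1{1-\alpha}$ and $\beta\coloneqq s-1$, so that $\sigma=s-k/2$. If $p$ is the $\rho$-density of the absolutely continuous part of $\pi$, then the Rényi divergence is
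\[
\RR_\alpha(\pi\mid\rho)=-s\ln H(\pi),\qquad H(\pi)\coloneqq\int p^\alpha\diff\rho .
\]
It is weakly lower semicontinuous \cite{EH14}, so \eqref{eq:primal} has a minimizer.

\subsection{Dual Formulation}

\begin{definition}[Gap]
A \emph{gap} is a nonnegative function $D=c-\varphi\oplus\psi$ on $X\times Y$, where $\varphi$ and $\psi$ are $1$-Lipschitz and become concave after subtracting $\frac L2|\cdot|^2$. It is \emph{optimal} if $\langle D,\pi\rangle=0$ for one, and hence every, optimal plan $\pi$.
\end{definition}

The functions $c(\cdot,y)$ and $c(x,\cdot)$ have these Lipschitz and semiconcavity constants, so optimal gaps exist by Kantorovich duality \cite[Thm.~5.10]{V09}. The next proposition is the primal-dual relation of \cite[Sec.~2.3]{BS24}, completed by a singular part as in \cite{TS22}.

\begin{proposition}[Primal-dual relation]\label{prop:dual}
For every minimizer $\pi$ of \eqref{eq:primal} there are a gap $D$ and $\lambda>0$ such that
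\begin{equation}\label{eq:pd}
\pi=\lambda D^{-s}\rho+\pi^\perp,\qquad\langle D,\pi\rangle=\beta\eps,
\end{equation}
where $\pi^\perp\ge0$ is concentrated on the $\rho$-null set $\{D=0\}$. Moreover, for every $x\in X$ and $y\in Y$,
\begin{equation}\label{eq:submarginal}
\lambda\int D(x,\cdot)^{-s}\diff\nu\le1,\qquad\lambda\int D(\cdot,y)^{-s}\diff\mu\le1 .
\end{equation}
For $\eps\le1$ we have $D\le C$ and $\lambda\le C\eps$.
\end{proposition}

\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\subsection{Transport Rays}

The next two lemmas express the classical non-crossing property of transport rays \cite{CFM02,EG99} in line coordinates. For $z\in\overline B_L$ let
\[
\ex_z(x,y)\coloneqq|x-z|+|z-y|-|x-y| .
\]

\begin{lemma}[Non-crossing]\label{lem:cross}
If $x=(t,z+tv^-)\in X$ and $y=(u,z+uv^+)\in Y$, then
\begin{equation}\label{eq:bend}
C^{-1}|v^--v^+|^2\le\ex_z(x,y)\le C|v^--v^+|^2 .
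\end{equation}
If $D$ is a gap and two pairs in $X\times Y$ have crossing points $z,\tilde z$ and slopes $v,\tilde v$, then
\begin{equation}\label{eq:cross}
D(x,\tilde y)+D(\tilde x,y)+C^{-1}|v-\tilde v|^2\le D(x,y)+D(\tilde x,\tilde y)+C|z-\tilde z|^2 .
\end{equation}
These constants depend only on $L$. Furthermore, all gaps satisfy
\begin{equation}\label{eq:volume}
\rho(D\le r^2)\le Cr^k,\qquad r>0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\ex_z(x,y)=|t|h(v^-)+uh(v^+)-(u-t)h\big(\frac{|t|v^-+uv^+}{u-t}\big)$. This gives \eqref{eq:bend}, since $h$ is smooth and uniformly convex on bounded sets.

The function $D+\ex_z$ is the sum of a function of $x$ and a function of $y$. Hence its values at $(x,\tilde y)$ and $(\tilde x,y)$ have the same sum as its values at $(x,y)$ and $(\tilde x,\tilde y)$. Here $\ex_z(x,y)=0$, and the segments $[\tilde x,z]$ and $[z,\tilde y]$ have slopes $\tilde v+O(|z-\tilde z|)$. Thus \eqref{eq:cross} follows from \eqref{eq:bend}.

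By \eqref{eq:cross}, for fixed $(t,u,z)$ the set $\{v:D\le r^2\}$ has diameter at most $Cr$. This gives \eqref{eq:volume}.
\end{proof}

\begin{lemma}[Ray decomposition]\label{lem:rays}
There are a bounded Lipschitz map $V\colon\R^k\to\R^k$, with bounds depending only on $d$ and $L$, and a Borel map $z_0\colon X\cup Y\to\overline B_L$ with the following properties. Put
\[
F(t,z)\coloneqq(t,z+tV(z)),\quad A\coloneqq\nabla V(z),\quad N\coloneqq\nabla^2h(V(z)),\quad J(t,z)\coloneqq\det(I+tA),
\]
with $A\coloneqq0$ where $V$ is not differentiable.
\begin{enumerate}
\item Every optimal plan is concentrated on $\{v=V(z),\ z=z_0(x)=z_0(y)\}$. The laws of $(t,z)$ and $(u,z)$ have densities $\hat f$ and $\hat g$, which are the same for all optimal plans.

\item For a suitable version of $\hat f$, the following holds on $\{\hat f>0\}$. We have $J>0$ and $\hat f=(f\circ F)J$, the matrices
\[
S_t\coloneqq NA(I+tA)^{-1},\qquad Q_t\coloneqq|t|N(I+tA)^{-1}
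\]
are symmetric, and $Q_t\ge C^{-1}I$ with $C=C(d,L)$. Moreover, $\int\|Q_t\|\hat f<\infty$. The same holds for $\hat g$, with $u$ in place of $t$.

\item If $c-\varphi_0\oplus\psi_0$ is an optimal gap, then $\nabla'^2\varphi_0\circ F=-S_t$ a.e.\ on $\{\hat f>0\}$ and $\nabla'^2\psi_0\circ F=S_u$ a.e.\ on $\{\hat g>0\}$.

\item If $\hat f(t,z)\hat g(u,z)>0$, then $Q\coloneqq Q_t+Q_u$ satisfies, for all $e,e'\in\R^k$,
\begin{gather}
Q[e'-Ae]=(u-t)N[e']+S_t[e+te']-S_u[e+ue'],\label{eq:Qform}\\
\det Q=\frac{(u-t)^k\det N}{J(t,z)J(u,z)} .\label{eq:detQ}
\end{gather}
\end{enumerate}
\end{lemma}

We use Alexandrov's theorem in the following form \cite[Thm.~14.25]{V09}. At almost every point, the gradient of a semiconcave function has a first-order expansion along the points where it exists. The matrix of this expansion is symmetric and is the density of the absolutely continuous part of the distributional Hessian.

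\begin{proof}
Let $D_0=c-\varphi_0\oplus\psi_0$ be an optimal gap. It vanishes on the closure $\Gamma$ of the union of the supports of all optimal plans. By \eqref{eq:cross}, on $\Gamma$ the slope is a Lipschitz function of $z$, which we extend to $V$.

Let $G\subset\supp\mu$ be a Borel set of full measure on which $\varphi_0$ is twice differentiable. For $(x,y)\in\Gamma$ with $x\in G$ we have $\nabla_xD_0=0$, so
\begin{equation}\label{eq:firstorder}
\nabla'\varphi_0(x)=-\nabla h(v).
\end{equation}
Hence $x$ determines $v$, and therefore $z\eqqcolon z_0(x)$. Likewise $\nabla'\psi_0(y)=\nabla h(v)$ defines $z_0(y)$. The locally Lipschitz map $F$ is a bijection from $\hat G\coloneqq\{(t,z_0(x)):x\in G\}$ onto $G$. By the area formula, $(t,z)$ has the density $\hat f=(f\circ F)|J|\mathbf 1_{\hat G}$.

For a.e.\ $(t,z)\in\hat G$, the map $V$ is differentiable at $z$, and $z$ is a density point of the slice of $\hat G$ at height $t$. We set $\hat f=0$ at the other points. Differentiating \eqref{eq:firstorder} along the slice gives
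\[
\nabla'^2\varphi_0\,(I+tA)=-NA .
\]
If $(I+tA)e=0$, this forces $Ae=0$ and then $e=0$. So $I+tA$ is invertible and $\nabla'^2\varphi_0=-S_t$.

Next, $Q_t=|t|N+t^2S_t$ is the Hessian of $v\mapsto|t|h(v)-\varphi_0(t,z+tv)$ at $V(z)$. This function is minimal there, because $D_0+\ex_z\ge0$ with equality at $(x,y)\in\Gamma$. Hence $Q_t$ is positive semidefinite. Its inverse is bounded, so $Q_t\ge C^{-1}I$ and $J>0$. Since $\nabla^2\varphi_0$ is locally integrable, $\int\|Q_t\|\hat f<\infty$. The argument for $\hat g$ is the same, with $Q_u=uN-u^2S_u$. As $V$ does not depend on $D_0$, this proves 1.--3.

Since $S_t(I+tA)=NA=S_u(I+uA)$, the vectors $(e,Ae)$ lie in the kernel of the quadratic form on the right of \eqref{eq:Qform}. On the vectors $(0,e')$ this form equals $Q[e']$, which proves \eqref{eq:Qform}. Finally, $Q=(u-t)N(I+tA)^{-1}(I+uA)^{-1}$ gives \eqref{eq:detQ}.
\end{proof}

\begin{definition}[Ray coupling]
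A \emph{ray coupling} is a measure $\gamma\ge0$ in the variables $(t,u,z)$ whose $(t,z)$-marginal is $\hat f$ and whose $(u,z)$-marginal is $\hat g$.
\end{definition}

The image of a ray coupling under $(t,u,z)\mapsto(F(t,z),F(u,z))$ belongs to $\Pi(\mu,\nu)$. Its cost $\int(u-t)h(V(z))\diff\gamma$ depends only on $\hat f$ and $\hat g$. Hence ray couplings correspond bijectively to optimal plans.

\subsection{Second Differences of the Gap}

We call $(\pi_n,D_n)$ an \emph{approximating sequence} if the measures $\pi_n\ge0$ have marginals bounded above by $\mu$ and $\nu$, their masses tend to one, the $D_n=c-\varphi_n\oplus\psi_n$ are gaps, and $\langle D_n,\pi_n\rangle\to0$. For $r_n\searrow0$ and $\tau=(e,e')\in\R^{2k}$ we define, at fixed heights $t,u$,
\[
\Sigma_n(\tau)\coloneqq r_n^{-2}\big(D_n(z+r_ne,v+r_ne')+D_n(z-r_ne,v-r_ne')-2D_n(z,v)\big).
\]
Translating $(z,v)$ by $r_n\tau$ moves $x$ by $(0,r_n(e+te'))$ and $y$ by $(0,r_n(e+ue'))$. These are volume-preserving shears, and the displacement of each point does not depend on the other one. Consequently, the mean of $\Sigma_n(\tau)$ is essentially determined by the marginals.

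\begin{lemma}[Second differences]\label{lem:second}
Let $(\pi_n,D_n)$ be an approximating sequence.
\begin{enumerate}
\item The differences $v-V(z)$, $z-z_0(x)$ and $z-z_0(y)$ are $\oP(1)$. If the laws of $(t,z)$ have uniformly integrable densities, then for every Borel function $\Xi$,
\begin{equation}\label{eq:transfer}
\Xi(t,z)=\Xi(t,z_0(x))+\oP(1).
\end{equation}
The same holds for $(u,z)$ and $z_0(y)$.

\item For fixed $\tau$ we have $\Sigma_n(\tau)\ge-C|\tau|^2$ and $\Sigma_n(\tau)=\OP(1)$.

\item Given $e\in\R^k$ and $\delta\in(0,1)$, let $e_\delta\colon\R^k\to\R^k$ be a Borel map with finitely many values and $|e_\delta-Ae|\le\delta$. Put $\tau_\delta\coloneqq(e,e_\delta(z_0(x)))$. Then, with $C$ independent of $M$ and $\delta$,
\begin{equation}\label{eq:second}
\limsup_{n\to\infty}\int\big(\Sigma_n(\tau_\delta)\wedge M\big)\diff\pi_n\le C\delta^2\qquad\text{for every }M>0 .
\end{equation}
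\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to argue along subsequences. After adding opposite constants to the potentials, we may thus assume that $\varphi_n\to\varphi_0$ and $\psi_n\to\psi_0$ uniformly and that $\pi_n\rightharpoonup\pi_0\in\Pi(\mu,\nu)$. The limit gap has $\pi_0$-integral zero, so both $\pi_0$ and this gap are optimal. Since the marginals are dominated by $\mu$ and $\nu$, Lusin's theorem gives
\begin{equation}\label{eq:lusin}
\int G\big(x,y,\Xi_1(x),\Xi_2(y)\big)\diff\pi_n\to\int G\big(x,y,\Xi_1(x),\Xi_2(y)\big)\diff\pi_0
\end{equation}
for bounded continuous $G$ and bounded Borel maps $\Xi_1,\Xi_2$.
\begin{enumerate}
\item The first claim follows from \eqref{eq:lusin} and Lemma~\ref{lem:rays}. For \eqref{eq:transfer}, choose a compact subset of $X$ of almost full Lebesgue measure on which $\Xi$ is continuous. With high probability it contains both $(t,z)$ and $(t,z_0(x))$.

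\item By \eqref{eq:line} we have, with a uniform error term,
\[
\Sigma_n(\tau)=(u-t)\nabla^2h(v)[e']+P_n^X(x)+P_n^Y(y)+o(1),
\]
where $P_n^X$ and $P_n^Y$ are the second difference quotients of $-\varphi_n$ and $-\psi_n$ along the two shears. By semiconcavity they are at least $-C|\tau|^2$. Moving the differences onto a test function shows that $P_n^X$ converges, as a distribution in the interior of $X$, to the second derivative of $-\varphi_0$ in the direction $(0,e+te')$. Being bounded below, $P^X_n$ is thus bounded in $L^1(\mu)$. The same applies to $P_n^Y$.

\item The distributional limit of $P_n^X$ is a measure. By Lemma~\ref{lem:rays}, its absolutely continuous part has the density $S_t[e+te']$ at $\mu$-a.e.\ point. Hence, for every $M'$, each weak-$*$ limit point of the bounded sequence $P_n^X\wedge M'$ is at most $S_t[e+te']$ $\mu$-a.e. Likewise, each limit point of $P_n^Y\wedge M'$ is at most $-S_u[e+ue']$ $\nu$-a.e. For $M'\coloneqq M+C|\tau|^2$,
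\[
\Sigma_n(\tau)\wedge M\le(u-t)\nabla^2h(v)[e']+P_n^X\wedge M'+P_n^Y\wedge M'+o(1).
\]
We integrate this over $\{z_0(x)\in E\}$, where $E\coloneqq\{e_\delta=e'\}$. In the term with $P_n^Y$ we may replace this set by $\{z_0(y)\in E\}$, because the measure of the symmetric difference tends to zero by \eqref{eq:lusin}. The marginals of $\pi_n$ converge in total variation. Therefore, by \eqref{eq:lusin} and \eqref{eq:Qform}, the upper limit of the integrals is at most
\[
\int_{\{z\in E\}}Q[e'-Ae]\diff\pi_0\le\delta^2\int_{\{z\in E\}}\big(\|Q_t\|+\|Q_u\|\big)\diff\pi_0 .
\]
Summing over the values $e'$ of $e_\delta$ gives \eqref{eq:second}.\qedhere
\end{enumerate}
\end{proof}

\section{The selected optimal plan}\label{sec:selection}

In this section we assume $\sigma>0$, that is, $\alpha>\frac{d-3}{d-1}$. The reference density in \eqref{eq:introlimit} is, up to a factor that is constant on each ray,
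\begin{equation}\label{eq:omega}
\omega(t,u,z)\coloneqq(u-t)^{k/2}\,\frac{\hat f(t,z)\,\hat g(u,z)}{\sqrt{J(t,z)J(u,z)}},
\end{equation}
with $\omega\coloneqq0$ where $\hat f\hat g=0$. It has bounded support, and $\omega\le C\sqrt{J(t,z)J(u,z)}\le C$ on $\{\omega>0\}$.

\begin{theorem}[Selection principle]\label{thm:main}
Let $\alpha\in(0,1)$ satisfy $\alpha>\frac{d-3}{d-1}$, and let $\sigma$ be given by \eqref{eq:sigma}.
\begin{enumerate}
\item For every $\eps>0$, problem \eqref{eq:primal} has a unique minimizer $\pi_\eps$, and $\pi_\eps\ll\mu\otimes\nu$.

\item There is exactly one ray coupling with a density of the form
\begin{equation}\label{eq:limit}
\gamma_*(t,u,z)=\omega(t,u,z)\,\big(a(t,z)+b(u,z)\big)^{-\sigma},
\end{equation}
where $a,b\ge0$ are finite Borel functions.

\item For $\eps\to0$, the law $\gamma_\eps$ of $(t,u,z)$ under $\pi_\eps$ converges to $\gamma_*$ in total variation, and $\pi_\eps$ converges weakly to the optimal plan corresponding to $\gamma_*$.

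\item Among all ray couplings, $\gamma_*$ is the unique minimizer of
\begin{equation}\label{eq:rayproblem}
\gamma\mapsto\RR_{1/\sigma}\big(\omega/\|\omega\|_{L^1}\ \big|\ \gamma\big),
\end{equation}
unless this functional is identically $+\infty$, which is possible only if $\sigma<\frac12$.
\end{enumerate}
\end{theorem}

Here $\RR_1$ is the KL divergence, and the divergences of order larger than one are defined as in \cite{EH14}. Recall that $1/\sigma=1-\alpha_*$. If $\alpha_*\in(0,1)$, then minimizing \eqref{eq:rayproblem} is the same as minimizing $\RR_{\alpha_*}(\gamma\mid\omega/\|\omega\|_{L^1})$. The reversed form \eqref{eq:rayproblem} remains meaningful for $\alpha_*\le0$.

We prove the theorem at the end of this section. First we find the distance over which a minimizer spreads across the rays. Then we determine its shape at that scale and integrate out the slope $v$.

\subsection{The Width of the Regularized Plan}

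For a minimizer $\pi$, with $D$ and $\lambda$ from Proposition~\ref{prop:dual}, we define the length
\[
\ell\coloneqq\lambda^{1/(2\sigma)} .
\]
It tends to zero with $\eps$. The counting argument in the next proof is adapted from \cite[Prop.~2.1]{Y26}.

\begin{lemma}[Width]\label{lem:width}
For $K>0$ and $0<\delta\le\ell^{-2}$ we have
\begin{equation}\label{eq:width}
\pi(D>K\ell^2)\le CK^{-\sigma},\qquad\pi(D\le\delta\ell^2)\le C\delta^{\sigma/2} .
\end{equation}
In particular, $\pi^\perp=0$. The densities $\gamma_\eps$ of $(t,u,z)$, $\eps\le1$, are uniformly integrable.
\end{lemma}

\begin{proof}
By \eqref{eq:pd} and \eqref{eq:volume}, $\pi(D>K\ell^2)\le C\lambda\sum_{j\ge0}(2^jK\ell^2)^{k/2-s}\le CK^{-\sigma}$.

For the second bound put $r\coloneqq\sqrt\delta\,\ell\le1$ and $m\coloneqq\pi(D\le r^2)$. Divide $\overline B_L$ into at most $Cr^{-k}$ cells of diameter at most $r$. Restrict $\pi$ to the pairs with $D\le r^2$ whose crossing point lies in the $i$-th cell. Let $m_i$ be the mass of this restriction and $\mu_i,\nu_i$ its marginals. By \eqref{eq:cross}, $\mu_i\otimes\nu_i$ is concentrated on $\{D\le Cr^2\}$, and $\sum_i\mu_i\otimes\nu_i\le\rho$. Hence
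\[
\rho(D\le Cr^2)\ge\sum_im_i^2\ge C^{-1}r^km^2 .
\]
It follows that $1\ge\lambda\int D^{-s}\diff\rho\ge C^{-1}\lambda r^{k-2s}m^2=C^{-1}\delta^{-\sigma}m^2$.

Finally, by \eqref{eq:cross} the part of $\pi$ with $\delta\ell^2<D\le K\ell^2$ contributes at most $C\delta^{-s}K^{k/2}$ to the density $\gamma_\eps$. The remaining part has small mass by \eqref{eq:width}.
\end{proof}

\subsection{The Local Shape of the Regularized Plan}

We fix a sequence $\eps_n\to0$ and write $\pi_n,D_n,\lambda_n,\ell_n,\gamma_n$ for the corresponding objects. By \eqref{eq:pd}, $(\pi_n,D_n)$ is an approximating sequence, and we use Lemma~\ref{lem:second} with $r_n=\ell_n$. The quantities from Lemma~\ref{lem:rays} are evaluated at the line coordinates of a pair $(x,y)$ with law $\pi_n$.

By Lemma~\ref{lem:width}, \eqref{eq:transfer} applies. Hence $\hat f\hat g>0$ with probability tending to one, and $Q_t$, $Q_u$ and $1/\omega$ are $\OP(1)$. Using also the continuity of translations in $L^1$, we get, for every $R>0$,
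\begin{equation}\label{eq:densities}
\int_{|\xi|\le R}\big|f(x+(0,\ell_n\xi))-f(F(t,z))\big|+\big|g(y+(0,\ell_n\xi))-g(F(u,z))\big|\diff\xi=\oP(1).
\end{equation}

Next we split the gap at the hyperplane. With $\chi_n(z)\coloneqq\min_{x\in X}(|x-z|-\varphi_n(x))$, put
\[
D_n^X(x,z)\coloneqq|x-z|-\varphi_n(x)-\chi_n(z),\qquad D_n^Y(y,z)\coloneqq|z-y|-\psi_n(y)+\chi_n(z).
\]
For all $x\in X$, $y\in Y$ and $z\in\overline B_L$ we have
\begin{equation}\label{eq:split}
D_n^X(x,z)+D_n^Y(y,z)=D_n(x,y)+\ex_z(x,y).
\end{equation}
Since $\min_xD_n^X(x,z)=0$, both summands on the left are nonnegative. Let $\ell_n^2a_n(t,z)$ be the minimum of $D_n^X(\cdot,z)$ over the points of $X$ of height $t$, and let $\ell_n^2b_n(u,z)$ be the minimum of $D_n^Y(\cdot,z)$ over the points of $Y$ of height $u$. We set
\[
m_n\coloneqq a_n(t,z)+b_n(u,z),\qquad\D_n(e,e')\coloneqq\ell_n^{-2}D_n(t,u,z+\ell_ne,v+\ell_ne').
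\]
The random function $\D_n$ is defined on any given ball of $\R^{2k}$ for large $n$.

\begin{proposition}[Quadratic profile]\label{prop:profile}
There are random vectors $w_n=\OP(1)$ such that, uniformly for $(e,e')$ in bounded sets,
\begin{equation}\label{eq:profile}
\D_n(e,e')=m_n+\tfrac12Q[e'-Ae-w_n]+\oP(1).
\end{equation}
\end{proposition}

\begin{proof}
We proceed in five steps.
\begin{enumerate}
\item \emph{Compactness.} By \eqref{eq:width}, $\D_n(0)$ and $1/\D_n(0)$ are $\OP(1)$. For fixed $\tau$,
\[
0\le\D_n(\tau)\le2\D_n(0)+\Sigma_n(\tau)=\OP(1).
\]
The functions $\D_n$ are uniformly semiconvex, so on a cube they are bounded by their values at the vertices, up to a constant. Hence their supremum and their Lipschitz constant on every ball are $\OP(1)$.

\item \emph{Invariance at the origin.} We claim that, for every $e\in\R^k$,
\begin{equation}\label{eq:inv0}
\D_n(e,Ae)-\D_n(0)=\oP(1).
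\end{equation}
Take $\tau_\delta$ as in Lemma~\ref{lem:second} and put $\Delta^\pm\coloneqq\D_n(\pm\tau_\delta)-\D_n(0)$, so that $\Delta^++\Delta^-=\Sigma_n(\tau_\delta)\ge-C$. Let $\Theta$ be the truncation to $[-M,M]$, where $M\ge1$. Since $\Theta$ is odd, nondecreasing and $1$-Lipschitz,
\[
\Theta(\Delta^+)+\Theta(\Delta^-)\le\Sigma_n(\tau_\delta)\wedge2M+C\,\mathbf 1_{\{\max(|\Delta^+|,|\Delta^-|)>M\}} .
\]
By \eqref{eq:second} and Step 1, we obtain
\begin{equation}\label{eq:upper}
\limsup_{M\to\infty}\limsup_{n\to\infty}\int\Theta(\Delta^+)+\Theta(\Delta^-)\diff\pi_n\le C\delta^2 .
\end{equation}

To bound this integral from below, we restrict $\pi_n$ to one of the finitely many sets $\{\tau_\delta=\tau\}$. In line coordinates the restriction has the density $pq$, where
\[
p\coloneqq\lambda_nD_n^{-s},\qquad q\coloneqq(u-t)^k\,\big(f\mathbf 1_{\{\tau_\delta=\tau\}}\big)(x)\,g(y).
\]
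We write $p^\pm,q^\pm$ for the values of $p,q$ after translating $(z,v)$ by $\pm\ell_n\tau$. The shears act continuously on $L^1(\R^d)$ and the marginals of $\pi_n$ are fixed, so $q^\pm/q=1+\oP(1)$ on $\{q>0\}$. Therefore
\begin{align*}
\int\Theta(\Delta^+)\,pq&=\int\Theta(\Delta^+)\,p\,(q\wedge q^+)+o(1),\\
\int\Theta(\Delta^-)\,pq&=\int\Theta(\Delta^-)\,p\,(q\wedge q^-)+o(1)=-\int\Theta(\Delta^+)\,p^+(q\wedge q^+)+o(1),
\end{align*}
where the last equality is the change of variables by $\ell_n\tau$. Up to $o(1)$, the sum of the two lines is
\[
\int\Theta(\Delta^+)\bigg(1-\Big(\frac{\D_n(0)}{\D_n(0)+\Delta^+}\Big)^{s}\bigg)\Big(1\wedge\frac{q^+}q\Big)\,pq .
\]
The product of the first two factors is nonnegative. If $\D_n(0)\le K$ and $|\Delta^+|\ge\theta$, where $\theta\in(0,1)$, then it is at least $c_{K,\theta}\coloneqq\theta\big(1-(1+\theta/K)^{-s}\big)>0$. Summing over the values $\tau$ and using \eqref{eq:upper}, we get
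\[
\limsup_{n\to\infty}\pi_n\big(\D_n(0)\le K,\ |\Delta^+|\ge\theta\big)\le C\delta^2/c_{K,\theta}.
\]
By \eqref{eq:transfer}, $|\tau_\delta-(e,Ae)|\le\delta+\oP(1)$. In view of the Lipschitz bound from Step 1, \eqref{eq:inv0} follows by letting $\delta\to0$ and then $K\to\infty$.

\item \emph{Invariance everywhere.} Fix $\tau\in\R^{2k}$. Translating $(z,v)$ by $\ell_n\tau$ multiplies the density of $\pi_n$ by $(\D_n(0)/\D_n(\tau))^s(1+\oP(1))$. By Step 1, this factor is bounded away from zero in probability. Hence, if $\pi_n(E_n)\to0$, then the probability that the translated pair lies in $E_n$ also tends to zero. So \eqref{eq:inv0} holds at the translated pair as well. The translation changes $A(z)$ by $\oP(1)$, because the laws of $z$ are uniformly integrable. Thus
\begin{equation}\label{eq:inv}
\D_n\big(\tau+(e,Ae)\big)-\D_n(\tau)=\oP(1).
\end{equation}

\item \emph{Identification of the limit.} The tuples $(t,u,A,N,Q_t,Q_u,\D_n)$ are tight, where the last entry carries the topology of locally uniform convergence. Consider a limit in law along a subsequence, with last entry $\D$. In the limit, $I+tA$ is still invertible because $Q_t(I+tA)=|t|N$, and so is $I+uA$.

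We use the coordinates $\xi\coloneqq e+te'$ and $\eta\coloneqq e+ue'$ on $\R^{2k}$. By Taylor expansion of $h$, the function $\D_n-\frac12(u-t)N[e']$ is, up to $\oP(1)$, the sum of a function of $\xi$ and a function of $\eta$. This is a closed condition. Together with \eqref{eq:Qform}, it shows that
\[
\D(e,e')-\tfrac12Q[e'-Ae]=U(\xi)+W(\eta)
\]
with continuous $U,W$. By \eqref{eq:inv} and continuity, almost surely the left-hand side is invariant under all translations by vectors $(e,Ae)$. This means
\[
U\big(\xi+(I+tA)e\big)-U(\xi)=W(\eta)-W\big(\eta+(I+uA)e\big)\qquad\text{for all }\xi,\eta,e .
\]
The increments of $U$ and $W$ therefore do not depend on the base point, so both functions are affine. By invariance, their sum is an affine function of $e'-Ae$. Completing the square gives $\D=m+\frac12Q[e'-Ae-w]$ for some random $m$ and $w$.

Now choose $\tilde m_n$ and $w_n$ such that $\tilde m_n+\frac12Q[e'-w_n]=\D_n(0,e')$ for $e'=0$ and for the $k$ unit coordinate vectors. They depend continuously on $(Q,\D_n)$, so they are $\OP(1)$. By the continuous mapping theorem, \eqref{eq:profile} holds with $\tilde m_n$ in place of $m_n$.

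\item \emph{The constant term.} By \eqref{eq:split}, $m_n\le\D_n(0,w_n)=\tilde m_n+\oP(1)$. Conversely, let $x^*=(t,z+tv^-)$ and $y^*=(u,z+uv^+)$ attain the minima defining $a_n$ and $b_n$. By \eqref{eq:bend} and \eqref{eq:split},
\[
C^{-1}|v^--v|^2\le D_n^X(x^*,z)+D_n^Y(y,z)\le D_n(x,y)=\ell_n^2\D_n(0),
\]
and similarly for $v^+$. Hence $\ell_n^{-2}D_n(x^*,y^*)$ is the value of $\D_n$ at an argument of size $\OP(1)$. By \eqref{eq:split} again, $m_n\ge\ell_n^{-2}D_n(x^*,y^*)\ge\tilde m_n-\oP(1)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Convergence of the Regularized Plans}

The next proposition says that $\gamma_n$ almost has the form \eqref{eq:limit} and is almost a ray coupling. Let $\hat f_n$ and $\hat g_n$ be the $(t,z)$- and $(u,z)$-marginals of $\gamma_n$, and put
\[
\bar\omega\coloneqq\frac{c_0}{\sqrt{\det N(z)}}\,\omega,\qquad c_0\coloneqq\int_{\R^k}\big(1+\tfrac12|w|^2\big)^{-s}\diff w<\infty .
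\]

\begin{proposition}[Approximate ray equations]\label{prop:approx}\leavevmode
\begin{enumerate}
\item We have $\gamma_n=\bar\omega\,m_n^{-\sigma}+\oP(1)$, and both $m_n$ and $1/m_n$ are $\OP(1)$.
\item We have $\hat f_n\to\hat f$ and $\hat g_n\to\hat g$ in $L^1$.
\item If $\int_{E_n}\gamma_n\to0$, then the Lebesgue measure of $E_n\cap\{\omega>0\}$ tends to zero.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar v_n(z)$ be a Borel choice of the slope of a pair that minimizes $D_n$ among all pairs with crossing point $z$. By \eqref{eq:cross}, $\bar w_n\coloneqq(\bar v_n(z)-v)/\ell_n=\OP(1)$.
\begin{enumerate}
\item Since $\lambda_n\ell_n^{k-2s}=1$, integrating out the slope in \eqref{eq:pd} gives
\begin{equation}\label{eq:gamman}
\gamma_n(t,u,z)=(u-t)^k\int\D_n(0,w)^{-s}f\big(x+(0,\ell_ntw)\big)\,g\big(y+(0,\ell_nuw)\big)\diff w .
\end{equation}
Where the integrand is nonzero, \eqref{eq:cross} gives $\D_n(0,w)\ge C^{-1}|w|^2-\D_n(0)$. As $2s>k$, large values of $|w|$ are therefore negligible. By \eqref{eq:detQ} and \eqref{eq:omega}, on $\{\omega>0\}$ we have for all $m>0$
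\begin{equation}\label{eq:student}
(u-t)^kf(F(t,z))\,g(F(u,z))\int\big(m+\tfrac12Q[w]\big)^{-s}\diff w=\bar\omega\,m^{-\sigma}.
\end{equation}
Replace $\D_n$ by $\D_n+\theta$ in \eqref{eq:gamman}, where $\theta>0$. Then \eqref{eq:densities}, \eqref{eq:profile} and \eqref{eq:student} give $\gamma_n\ge\bar\omega(m_n+\theta)^{-\sigma}-\oP(1)$. By uniform integrability $\gamma_n=\OP(1)$, and $1/\bar\omega=\OP(1)$. Since $\theta$ is arbitrary, $1/m_n=\OP(1)$. We may now repeat the computation with $\theta=0$ and obtain the formula. Finally, $m_n\le\D_n(0)=\OP(1)$.

\item The point $\bar x\coloneqq(t,z+t\bar v_n(z))$ depends only on $(t,z)$. Define
\[
\kappa_n(t,u,z)\coloneqq\lambda_n\int_{\R^k}D_n\big(\bar x,(u,\eta)\big)^{-s}g(u,\eta)\diff\eta
\]
if $\bar x\in X$, and $\kappa_n\coloneqq0$ otherwise. By \eqref{eq:submarginal}, $\int\kappa_n\diff u\le1$.

In the rescaled variables, the lines through $\bar x$ are $(e,e')=(-tw,\bar w_n+w)$ with $w\in\R^k$. For these lines, $\mathrm d\eta=\ell_n^k(u-t)^k\diff w$ and $e'-Ae=\bar w_n+(I+tA)w$. We restrict the integral to large balls and use \eqref{eq:densities} and \eqref{eq:profile}. The substitution $w\mapsto(I+tA)w$ and \eqref{eq:student} then give
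\[
\hat f\kappa_n=f(F(t,z))\,J(t,z)\,\kappa_n\ge\bar\omega\,m_n^{-\sigma}-\oP(1).
\]
By the first part, $\hat f\kappa_n/\gamma_n\ge1-\oP(1)$. Consequently,
\[
\int\hat f_n\wedge\hat f\diff t\diff z\ \ge\int\gamma_n\wedge(\hat f\kappa_n)\diff t\diff u\diff z\ \to1 .
\]
Both $\hat f_n$ and $\hat f$ are probability densities, so $\hat f_n\to\hat f$ in $L^1$. The proof for $\hat g_n$ is symmetric.

\item For $K>0$, let $U_n^X$ be the set of all $(t,z)$ with the following property. For at least three quarters (in volume) of the $w$ in the unit ball, the point $x_w\coloneqq(t,z+t\bar v_n(z)+t\ell_nw)$ satisfies
\[
f(x_w)\ge1/K\qquad\text{and}\qquad D_n^X(x_w,z)\le K\ell_n^2 .
\]
Define $U_n^Y$ in the same way. We have $\ell_n^{-2}D_n^X(x_w,z)\le\D_n(0,\bar w_n+w)$. Hence, by \eqref{eq:densities} and \eqref{eq:profile}, the complement of $U_n^X$ has arbitrarily small $\hat f_n$-measure if first $K$ and then $n$ is large. By the second part, it then has small $\hat f$-measure. The same holds for $U_n^Y$ and $\hat g$.

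Lebesgue measure on $\{\omega>0\}$ is finite, and its marginals are absolutely continuous with respect to $\hat f$ and $\hat g$. Thus $(t,z)\in U_n^X$ and $(u,z)\in U_n^Y$ on all of $\{\omega>0\}$ except for a set of small Lebesgue measure. At such a point, all four inequalities hold for at least half of the unit ball, and for these slopes $D_n\le2K\ell_n^2$ by \eqref{eq:split}. Hence $\gamma_n\ge C^{-1}K^{-s-2}$ there, which proves the claim.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat the assertions in turn.
\begin{enumerate}
\item By Lemma~\ref{lem:width}, every minimizer is absolutely continuous with respect to $\rho$. On such plans $H$ is strictly concave, so the minimizer is unique.

\item We first show uniqueness. Let $\gamma,\tilde\gamma$ be ray couplings of the form \eqref{eq:limit}, with potentials $a,b$ and $\tilde a,\tilde b$. The bounded function
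\begin{equation}\label{eq:test}
T\coloneqq\arctan(a-\tilde a)+\arctan(b-\tilde b)
\end{equation}
has the same sign as $(a+b)-(\tilde a+\tilde b)$. Hence $T(\tilde\gamma-\gamma)\ge0$, with equality only where $\gamma=\tilde\gamma$. The marginals agree, so this function has integral zero, and $\gamma=\tilde\gamma$. Existence is obtained in the next step.

\item Take two sequences $\eps_n,\tilde\eps_n\to0$, and mark the objects of the second one with a tilde. Put $\Omega\coloneqq\{\omega>0\}$. The densities $\gamma_n$ are uniformly integrable, and their mass outside $\Omega$ tends to zero. By parts 1 and 3 of Proposition~\ref{prop:approx}, $\gamma_n-\bar\omega m_n^{-\sigma}\to0$ in Lebesgue measure on $\Omega$, and $a_n$, $b_n$, $1/m_n$ are asymptotically bounded in measure there. The same holds for the second sequence.

Define $T_n$ by \eqref{eq:test} from $a_n,b_n,\tilde a_n,\tilde b_n$. By part 2 of the proposition,
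\[
\int T_n(\tilde\gamma_n-\gamma_n)\to0 .
\]
The integrands are uniformly integrable. Up to terms that tend to zero in measure, they equal $T_n\bar\omega(\tilde m_n^{-\sigma}-m_n^{-\sigma})\ge0$. Hence they tend to zero in $L^1$. Where the four potentials are at most $K$,
\[
T_n\big(\tilde m_n^{-\sigma}-m_n^{-\sigma}\big)\ge c_K|m_n-\tilde m_n|^2
\]
for some $c_K>0$. Therefore $m_n-\tilde m_n\to0$ in measure on $\Omega$, and $\gamma_n-\tilde\gamma_n\to0$ in $L^1$.

The two sequences were arbitrary, so $\gamma_\eps$ converges in $L^1$ for $\eps\to0$. Its limit is a ray coupling $\gamma_*=\bar\omega m^{-\sigma}$, where $m\colon\Omega\to(0,\infty)$ is the limit in measure of $m_n$. For fixed $z$, the slice of $\Omega$ is a product set. Passing to an a.e.\ convergent subsequence shows that, for a.e.\ $z$ and a.e.\ $(t,u)$, $(t',u')$ in this slice,
\[
m(t,u,z)+m(t',u',z)=m(t,u',z)+m(t',u,z).
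\]
Let $a(t,z)$ be the essential infimum of $m(t,\cdot,z)$ over $\{\hat g(\cdot,z)>0\}$. Then $b\coloneqq m-a\ge0$ is a.e.\ independent of $t$. Absorbing the factor $c_0/\sqrt{\det N(z)}$ into $a$ and $b$ gives \eqref{eq:limit}. Since $v=V(z)+\oP(1)$, the weak convergence of $\pi_\eps$ follows.

\item For a ray coupling $\gamma$, let $p\,\omega$ be its absolutely continuous part with respect to $\omega$. The functional \eqref{eq:rayproblem} is a strictly increasing function of $\mathcal E(\gamma)\coloneqq\int\Phi(p)\,\omega>-\infty$, where $\Phi(p)\coloneqq-p^{\alpha_*}/\alpha_*$, and $\Phi(p)\coloneqq-\ln p$ if $\alpha_*=0$. Suppose that $\mathcal E(\gamma)<\infty$.

We claim that $\int(a+b)\gamma_*<\infty$. For $\sigma\ge1$ this follows from $(a+b)\gamma_*\le\omega+\gamma_*$. For $\sigma<1$ put $\omega_1\coloneqq\int\omega\diff u$. Then $\hat f=\int\gamma_*\diff u\le\omega_1a^{-\sigma}$. Since $\alpha_*<0$ and $\int p\,\omega\diff u\le\hat f$, Jensen's inequality gives
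\[
a\hat f\le\omega_1(\hat f/\omega_1)^{\alpha_*}\le\int p^{\alpha_*}\omega\diff u .
\]
So $a\hat f$ is integrable, and likewise $b\hat g$. This proves the claim.

The function $\Phi$ is strictly convex, and $\Phi'(p_*)=-(a+b)$ for $p_*\coloneqq(a+b)^{-\sigma}$. Hence
\[
\mathcal E(\gamma)\ge\mathcal E(\gamma_*)+\int(a+b)\gamma_*-\int(a+b)\,p\,\omega\ge\mathcal E(\gamma_*),
\]
where we used $\int(a+b)p\,\omega\le\int(a+b)\diff\gamma=\int(a+b)\gamma_*$. Equality forces $p=p_*$, and thus $\gamma=\gamma_*$.

Finally, consider the ray coupling under which $t$ and $u$ are conditionally independent given $z$. For it, $1/p\le C/\sqrt{J(t,z)J(u,z)}$, so $\omega/p\le C$. Hence the divergence of order two is finite, and so are those of all orders $1/\sigma\le2$.\qedhere
\end{enumerate}
\end{proof}

\begin{example}[Parallel rays]
Let $\mu=\mu_1\otimes\vartheta$ and $\nu=\nu_1\otimes\vartheta$ on $\R\times\R^k$. Since $c\ge u-t$, the optimal plans are those with $v=0$, and $J=1$. By \eqref{eq:limit}, the two heights are independent on each ray if and only if $(u-t)^{k/(2\sigma)}$ is the sum of a function of $t$ and a function of $u$. This happens exactly for $\sigma=k/2$, that is, for $\alpha=\frac{d-2}{d-1}$. So the order $\alpha=\frac12$ selects $\mu_1\otimes\nu_1$ on each ray for $d=3$, but not for $d=2$ or $d=4$, although the marginals on the rays are the same.
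\end{example}

\section{Loss of selection for small orders}\label{sec:loss}

Both negative results rest on the following stability property of Monge's problem.

\begin{proposition}[Persistence of optimal plans]\label{prop:stable}
Let $0\le\mu_n\le\mu$ and $0\le\nu_n\le\nu$ have equal masses that tend to one. Then every optimal plan between $\mu$ and $\nu$ is a weak limit of optimal plans between $\mu_n$ and $\nu_n$.
\end{proposition}

\begin{proof}
Take an optimal plan $\pi_n$ and an optimal gap $D_n$ for $(\mu_n,\nu_n)$. They form an approximating sequence. Let $V_n,A_n,F_n,Q_n,\hat f_n,\hat g_n$ be given by Lemma~\ref{lem:rays} for these marginals, where the total mass plays no role. The functions $A_n,\hat f_n,\hat g_n$ are bounded uniformly in $n$.

First, we show that $\hat f_n\to\hat f$ and $\hat g_n\to\hat g$ in $L^1$. Fix $e$ and $\delta$. For fixed $n$, parts 3 and 4 of Lemma~\ref{lem:rays} show that the second difference quotients of $D_n$ in a direction $(e,e')$ converge $\pi_n$-a.e., as the step tends to zero, to
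\[
Q_n[e'-A_ne]\ge C^{-1}|e'-A_ne|^2 .
\]
Hence we can choose $r_n\searrow0$ so quickly that $\Sigma_n(\tau_\delta)\ge C^{-1}|e_\delta(z_0(x))-A_n(z)e|^2-\frac1n$ outside a set of $\pi_n$-measure $\frac1n$. Since $\Sigma_n(\tau_\delta)$ is bounded below, \eqref{eq:second} with large $M$ gives
\[
\limsup_{n\to\infty}\int|e_\delta(z_0(x))-A_n(z)e|^2\diff\pi_n\le C\delta^2 .
\]
As $e$ and $\delta$ are arbitrary, $A_n(z)=A(z_0(x))+\oP(1)$. Together with \eqref{eq:transfer}, this yields
\[
\hat f_n(t,z)\le f(x)\det(I+tA_n(z))=\hat f(t,z_0(x))+\oP(1)=\hat f(t,z)+\oP(1).
\]
Therefore $\int(\hat f_n-\hat f)_+^2\le\int(\hat f_n-\hat f)_+\hat f_n\to0$. The supports are bounded and the masses converge, so $\hat f_n\to\hat f$ in $L^1$. The same holds for $\hat g_n$.

Now let $\gamma$ be the ray coupling of the given optimal plan. The measure $(1\wedge\hat f_n/\hat f)(1\wedge\hat g_n/\hat g)\,\gamma$ converges to $\gamma$ in total variation, and its marginals are at most $\hat f_n$ and $\hat g_n$. The two deficits have the same $z$-marginal, so we can couple them independently given $z$. Adding this coupling produces ray couplings for $(\mu_n,\nu_n)$ that converge to $\gamma$ in total variation. Their images under $(F_n(t,z),F_n(u,z))$ are optimal for $(\mu_n,\nu_n)$. They converge weakly to the given plan, because $V_n(z)=V(z)+\oP(1)$ by Lemma~\ref{lem:second}.
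\end{proof}

\begin{theorem}[Loss of selection]\label{thm:loss}
Let $\pi_0$ be any optimal plan between $\mu$ and $\nu$.
\begin{enumerate}
\item If $0<\alpha<\frac{d-3}{d-1}$, then there are minimizers $\pi_\eps$ of \eqref{eq:primal} with $\pi_\eps\rightharpoonup\pi_0$ for $\eps\to0$.
\item If $0<\alpha<\frac{d-1}{d+1}$, then there are $\tilde\pi_\eps\in\Pi(\mu,\nu)$ with $\tilde\pi_\eps\rightharpoonup\pi_0$ and
\[
\langle c,\tilde\pi_\eps\rangle+\eps\RR_\alpha(\tilde\pi_\eps\mid\mu\otimes\nu)=\OT_{\eps,\alpha}(\mu,\nu)+o(\eps).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $\eps\le1$ let $\pi=\lambda D^{-s}\rho+\pi^\perp$ be a minimizer.
\begin{enumerate}
\item Here $s<k/2$, so $\int D^{-s}\diff\rho\le C$ by \eqref{eq:volume}. Thus $\pi^\perp$ has mass at least $1-C\eps$. Replace $\pi^\perp$ by any optimal plan between its marginals. This does not increase the cost and does not decrease $H$, so the result is again a minimizer. By Proposition~\ref{prop:stable}, the distance from $\pi_0$ to the set of these minimizers, in a metric for weak convergence, tends to zero along every sequence $\eps_n\to0$.

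\item Here $\beta<k/2$. Put $\theta\coloneqq\eps^{1/(2s)}$. The restriction of $\pi$ to $\{D>\theta\}$ has mass at most $\lambda\theta^{-s}\le C\sqrt\eps$. We keep this part and replace the rest of $\pi$ by an optimal plan between its marginals. As in the first part, this can be done so that the resulting plans $\tilde\pi_\eps$ converge to $\pi_0$. The cost does not increase. By \eqref{eq:volume} and $D\le C$,
\[
\frac{H(\tilde\pi_\eps)}{H(\pi)}\ge\frac{\int_{\{D>\theta\}}D^{-\beta}\diff\rho}{\int D^{-\beta}\diff\rho}\ge1-C\theta^{k/2-\beta}\to1 .
\]
Hence the Rényi divergence increases by at most $o(1)$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Uniqueness of the minimizer]
The conditional marginals on the rays have no atoms, so there is always more than one optimal plan. Hence, for $\alpha<\frac{d-3}{d-1}$ and small $\eps$, the minimizer of \eqref{eq:primal} is not unique, and by the proof above it is not absolutely continuous. The uniqueness statement and the density formula in \cite[Secs.~2.2--2.3]{BS24} thus need an additional hypothesis. In our setting, $\alpha>\frac{d-3}{d-1}$ is sufficient by Theorem~\ref{thm:main}.
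\end{remark}

\section{Conclusion}\label{sec:conclusion}

For marginals with bounded densities separated by a hyperplane, we have determined the limit of the Rényi regularized plans for Monge's problem. Each of the $d-1$ directions transversal to the rays lowers the exponent $\frac1{1-\alpha}$ by one half. As long as the remaining exponent $\sigma$ is positive, the regularization selects the optimal plan \eqref{eq:limit}. When it is negative, nothing is selected. In dimensions two and three, this settles the question for all $\alpha\in(0,1)$.

Two problems remain open. The first is the critical order $\alpha=\frac{d-3}{d-1}$ for $d\ge4$, where the integral in \eqref{eq:student} diverges logarithmically and the plan has no single width. The second is to remove the separating hyperplane. Source and target mass can then alternate along a ray, and the limit problem acquires an order constraint.

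\appendix

\section{Additional proofs}\label{sec:appendix}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $\pi$ be a minimizer. Then $H(\pi)>0$, and we define $\lambda$ by $\lambda^{1-\alpha}=\beta\eps/H(\pi)$.
\begin{enumerate}
\item \emph{Removing the logarithm.} For $\tilde\pi\in\Pi(\mu,\nu)$, compare $\pi$ with $(1-\theta)\pi+\theta\tilde\pi$, use the concavity of $H$, and let $\theta\searrow0$. This shows that $\pi$ also minimizes
\begin{equation}\label{eq:tsallis}
\langle c,\cdot\rangle-\frac{\lambda^{1-\alpha}}\alpha H
\end{equation}
over $\Pi(\mu,\nu)$.

\item \emph{Duality.} For numbers $p\ge0$ and $G>0$ we have
\begin{equation}\label{eq:young}
Gp-\frac{\lambda^{1-\alpha}}\alpha p^\alpha\ge-\frac\lambda\beta G^{-\beta},
\end{equation}
with equality if and only if $p=\lambda G^{-s}$. The dual representation of divergence functionals \cite[Sec.~2.4]{LMS18} therefore states that, for every finite measure $\tilde\pi\ge0$ on $X\times Y$,
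\[
-\frac{\lambda^{1-\alpha}}\alpha H(\tilde\pi)=\sup_{G\in C(X\times Y),\ G>0}\ -\langle G,\tilde\pi\rangle-\frac\lambda\beta\langle G^{-\beta},\rho\rangle .
\]
We apply the minimax theorem on the compact set $\Pi(\mu,\nu)$, and then Kantorovich duality for the cost $c-G$. It follows that the minimum of \eqref{eq:tsallis} is at most the supremum of
\[
\Psi(\varphi,\psi)\coloneqq\langle\varphi,\mu\rangle+\langle\psi,\nu\rangle-\frac\lambda\beta\langle D^{-\beta},\rho\rangle
\]
over continuous $\varphi,\psi$ with $D\coloneqq c-\varphi\oplus\psi\ge0$. By \eqref{eq:young}, the two values are equal.

\item \emph{Attainment.} For $G\in C(Y)$ let $\mathcal T(G)$ be the largest $a\le\min G$ with $\lambda\int(G-a)^{-s}\diff\nu\le1$. It is the unique maximizer of $a\mapsto a-\frac\lambda\beta\int(G-a)^{-\beta}\diff\nu$ on $(-\infty,\min G]$. The functional $\mathcal T$ is nondecreasing and commutes with adding constants. It is also concave, because the admissible pairs $(G,a)$ form a convex set. Hence
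\[
\psi^\sharp(x)\coloneqq\mathcal T\big(c(x,\cdot)-\psi\big)
\]
inherits the Lipschitz and semiconcavity constants of $c$, and it maximizes $\Psi(\cdot,\psi)$. Define $\varphi^\sharp$ symmetrically.

Applying the two transforms to a maximizing sequence gives a maximizing sequence of gaps. These are uniformly bounded, since $\Psi\le\langle c-D,\rho\rangle$. The Arzelà--Ascoli theorem and Fatou's lemma yield a maximizer $(\varphi,\psi)$. We replace $\varphi$ by $\psi^\sharp$, and then $\psi$ by $\varphi^\sharp$. By the uniqueness of the pointwise maximizer, the second replacement changes $\psi$ only on a $\nu$-null set. Hence the resulting gap satisfies both inequalities in \eqref{eq:submarginal}.

\item \emph{Optimality conditions.} Since $\Psi$ is finite at the maximizer, $\rho(D=0)=0$. Equality of the primal and dual values forces $\rho$-a.e.\ equality in \eqref{eq:young} with $G=D$, and it forces the singular part of $\pi$ to be concentrated on $\{D=0\}$. Moreover,
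\[
\langle D,\pi\rangle=\lambda\langle D^{-\beta},\rho\rangle=\lambda^{1-\alpha}H(\pi)=\beta\eps .
\]
For $\eps\le1$, this and the Lipschitz bound give $D\le C$, and then $\lambda\le C\eps$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
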